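\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}[section]
\newtheorem{lem}[Th]{Lemma}
\newcommand{\wtX}{\widetilde{X}}
\newcommand{\wtu}{\widetilde{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\title[Combining uninformative components]{How many uninformative components can be combined into an informative one?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Noise with a gapped spectrum splits a rank-one signal among several eigenvectors of the data matrix, each known only up to sign. Into how many pieces can the signal be split before it can no longer be reassembled? We study this question for estimators that are polynomials in the eigenvectors, with coefficients depending arbitrarily on the eigenvalues. The noise is any real symmetric, orthogonally invariant $n\times n$ matrix. The signal is a normalized vector of i.i.d.\ bounded symmetric entries whose first non-Gaussian moment has order $k$.

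The critical number is $n^{2/k}$, which is $\sqrt n$ for binary signals. If the effective number $N$ of pieces exceeds $n^{2/k+\epsilon}$, no estimator of degree $n^{\epsilon/10}$ explains more than a fraction $(1+o(1))/N$ of the signal. Oracle eigenvalue shrinkage already explains $1/N$. If instead a known set of at most $n^{2/k-\epsilon}$ components nearly spans the signal, then bounded degree suffices to recover it.

Two examples show that the exponent is exact. For noise with a semicircular limiting spectrum, the threshold of principal component analysis binds low-degree estimators if the spectrum converges at rate $n^{-2/k-\epsilon}$. At rate $n^{-2/k+\epsilon}$ it can fail completely. For noise with a Cantor spectrum, we determine the exponent of the vanishing signal strength at which low-degree recovery becomes possible. In both examples exhaustive search succeeds well beyond the low-degree limit.
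\end{abstract}

\maketitle

\section{Introduction}

Suppose that we wish to estimate a unit vector $u\in\R^n$ from the data matrix
\begin{equation}\label{eq:model}
\wtX=X+\theta\,uu^T,
\end{equation}
where $\theta>0$ and $X$ is a real symmetric, orthogonally invariant noise matrix independent of $u$. Let $\wtu_1,\dots,\wtu_n$ be the eigenvectors, or components, of $\wtX$. The \emph{informativeness} of the $j$-th component is $w_j=\ip{\wtu_j}{u}^2$.

Building on \cite{BGN}, Nadakuditi \cite{Nad} showed that when the limiting noise spectrum consists of $\ell$ intervals, as many as $\ell$ of the $w_j$ may stay bounded away from zero. One belongs to the principal component and the others to middle components. He likened this to aliasing and proposed using the middle components to improve estimation. He also asked for hypotheses on the noise spectrum under which components without an eigen-gap are uninformative.

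Narrow intervals make aliasing very effective. As we shall see, if the $\ell$ intervals are about equally populated and their total length is small compared with $\theta$, then
\begin{equation}\label{eq:signs}
u\approx\sum_{j\in J}\pm\sqrt{w_j}\,\wtu_j
\end{equation}
for an explicit set $J$ of $\ell$ indices. The eigen-decomposition, however, does not supply the signs. Ignoring them leads to the oracle shrinkage estimator $\sum_jw_j\wtu_j\wtu_j^T$ of $uu^T$ (see \cite{BABP}). Its squared Frobenius error is $1-1/N$, where
\begin{equation}\label{eq:N}
N=\Big(\sum_{j=1}^nw_j^2\Big)^{-1}\in[1,n].
\end{equation}
We call $N$ the \emph{alias number}. For large $N$, shrinkage recovers almost nothing, while \eqref{eq:signs} with the correct signs recovers almost everything. If the entries of $u$ are not Gaussian, one can hope to recognize the correct signs. So we ask:
\begin{center}
How many aliases can be combined?
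\end{center}

\subsection{Motivation and summary of findings}

The closest earlier result is due to Chen, Liu and Ma \cite{CLM}. Working in the rectangular model, they use non-Gaussianity to find the relative signs of a fixed, finite number of informative components. Here the number of aliases grows with $n$, and every one of them may be uninformative. This regime is also invisible to the message-passing optimality theory of \cite{DLM} and the replica predictions of \cite{BCXM}, which are expressed through the limiting noise spectrum.

We use the low-degree estimation framework of Schramm and Wein \cite{SW}. For Gaussian noise, Montanari and Wein \cite{MoW} found the optimal error at bounded degree, and Sohn and Wein \cite{SoW} showed that polynomially growing degree does not beat the spectral threshold. We allow arbitrary invariant noise. We also allow polynomials in the \emph{eigenvectors}, so that spectral projections, however fine, have degree two.

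Let $u$ be a normalized vector of i.i.d.\ bounded symmetric entries whose first non-Gaussian moment has order $k$. Our findings are as follows.
\begin{itemize}
\item If $N\ge n^{2/k+\epsilon}$, the best estimator of degree $n^{\epsilon/10}$ has mean squared error $1-(1+o(1))/N$. To first order, the distribution of the signal entries is of no help (Theorem \ref{th:lower}).
\item Any given $m$ components of total informativeness $W$ can be merged into one vector of informativeness $(1-o(1))W$, provided that $m/W^2\le n^{2/k-\epsilon}$ (Theorem \ref{th:upper}). The least value of $m/W^2$ equals $N$ up to a logarithm.
\item Suppose that the noise spectrum is within Kolmogorov distance $\delta$ of the semicircle law, and that $\theta$ is fixed and subcritical. If $\delta=O(n^{-2/k-\epsilon})$, low-degree estimators recover nothing. Yet there is a noise with $\delta=O(n^{-2/k+\epsilon})$ for which all components are uninformative and a polynomial-time estimator has overlap tending to one (Theorem \ref{th:interval}).
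\item For a Cantor noise spectrum of dimension $1/(1+s)$, the low-degree threshold is $\theta=n^{-2s/k+o(1)}$, whereas exhaustive search succeeds once $\theta\gg n^{-s}$ (Theorem \ref{th:cantor}).
\end{itemize}
The third item gives a sharp hypothesis for a collective form of the question in \cite{Nad}. A connected limiting spectrum does not justify discarding the middle components. The rate of convergence matters too.

The exponent $2/k$ is familiar from non-Gaussian component analysis, and the merging algorithm comes from that subject. It adapts the spectral method of Hopkins, Schramm, Shi and Steurer \cite{HSSS}, which was sharpened by Mao and Wein \cite{MaW} and extended to $k>4$ by Dudeja and Hsu \cite{DH}. The low-degree lower bounds in \cite{MaW,DH} concern detection from independent samples. Our main contributions are the two examples and the lower bound, which concerns estimation from all $n$ orthonormal eigenvectors, holds for any profile $(w_j)$ with $N$ large enough, and has the exact constant. Its proof compares $L^2$ norms under the true law and under Haar measure, a strategy close in spirit to the almost orthonormal bases of \cite{CGGV}.

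The lower bound is unconditional, but it applies only to polynomial estimators. Lattice methods are known to evade bounds of this kind on noiseless discrete instances \cite{DK,ZSWB}.

Section \ref{sec:eig} describes the eigenvectors of $\wtX$. Sections \ref{sec:many} and \ref{sec:few} develop the tools for many and for few aliases. Section \ref{sec:main} contains the main results, and Section \ref{sec:models} applies them to the two noise models.

\section{The eigenvectors of $\wtX$ and their informativeness}\label{sec:eig}

Fix a symmetric probability measure $\pi$ on $\R$ with bounded support and variance one. Let $k$ be the first order at which its moments differ from those of $\mathcal N(0,1)$, and let $\kappa\ne0$ be its $k$-th moment minus the Gaussian one. Then $k$ is even and $k\ge4$. For $\pm1$ entries, $k=4$ and $\kappa=-2$. We take
\[
u=x/|x|,\qquad x\sim\pi^{\otimes n},
\]
with $u=e_1$ if $x=0$. The strength $\theta$ may depend on $n$. Positive constants $c,C$ may change from line to line. They depend only on $\pi$, and in Section \ref{sec:models} also on the fixed parameters of the example.

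\subsection{The law of the eigenvectors}
List eigenvalues in decreasing order, and choose $U=[\wtu_1,\dots,\wtu_n]$ uniformly among the corresponding orthonormal eigenbases of $\wtX$. Put $a=U^Tu$. Let $\cS$ be the $\sigma$-field generated by the eigenvalues of $X$, the eigenvalues of $\wtX$, and $w_1,\dots,w_n$.

\begin{lem}\label{lem:law}
Conditionally on $\cS$, the vector $u$ has its prior law, and $a_j=\varepsilon_j\sqrt{w_j}$ with i.i.d.\ uniform signs $\varepsilon_j$ independent of $u$. Conditionally on $(\cS,a,u)$, the matrix $U$ is uniform on $\{U\in O(n):Ua=u\}$.
\end{lem}

\begin{proof}
Let $\Lambda$ denote the two spectra. For fixed $O\in O(n)$, the law of $(\Lambda,U)$ given $u=Ou_0$ equals the law of $(\Lambda,OU)$ given $u=u_0$. This transformation preserves $a$, so $(\Lambda,a)$ is independent of $u$. The stabilizer of $u_0$ acts transitively on $\{U:Ua=u_0\}$, which gives the last claim. Finally, changing the sign of a column of $U$ preserves the law of $(\Lambda,u,U)$.
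\end{proof}

If $u$ were instead uniform on the sphere, $U$ would be Haar distributed and independent of $(\cS,a)$. The posterior mean of $uu^T$ would then be exactly $\sum_jw_j\wtu_j\wtu_j^T$. Any improvement on shrinkage must therefore come from the non-Gaussianity of $\pi$.

\subsection{Bounds on the informativeness}
For a probability measure $\mu$, write $G_\mu(z)=\int(z-t)^{-1}d\mu(t)$. Let $\mu_n$ and $\nu_n$ be the spectral measures of $X$ and $\wtX$ at the vector $u$. Thus $\nu_n=\sum_jw_j\delta_{\lambda_j(\wtX)}$. Given the eigenvalues of $X$, the weights of $\mu_n$ are distributed as $\gamma_i^2/|\gamma|^2$, with $\gamma$ standard Gaussian in $\R^n$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
G_{\nu_n}=\frac{G_{\mu_n}}{1-\theta G_{\mu_n}}.
\end{equation}
Since $w_j\le\eta\,|\im G_{\nu_n}(\lambda_j(\wtX)+i\eta)|$, we have for every $\eta>0$
\begin{equation}\label{eq:maxw}
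\frac1N\le\max_jw_j\le\eta\sup_{\im z=\eta}\frac{|G_{\mu_n}(z)|}{|1-\theta G_{\mu_n}(z)|}.
\end{equation}

For $J\subset\{1,\dots,n\}$, put $W_J=\sum_{j\in J}w_j$. The next lemma justifies \eqref{eq:signs}. Its first step is a form of the two-weight inequality for rank-one perturbations; compare \cite{LT}.

\begin{lem}\label{lem:bands}
Condition on the eigenvalues of $X$. Suppose that they lie in $\ell\le n/8$ disjoint closed intervals of length $r$, each containing at least $n/(2\ell)$ of them. Let $J$ consist of the first eigenvalue index from each interval. Then
\[
\E[1-W_J]\le4(\ell r/\theta)^2 .
\]
\end{lem}

\begin{proof}
Let $I$ be one of the intervals, and let $z$ be its midpoint plus $ir/2$. Then $\mu_n(I)\le r|\im G_{\mu_n}(z)|$, and likewise for $\nu_n$. By \eqref{eq:SM},
\[
\mu_n(I)\,\nu_n(I)\le r^2\,\frac{|\im G_{\mu_n}(z)|^2}{|1-\theta G_{\mu_n}(z)|^2}\le\frac{r^2}{\theta^2}.
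\]
If $I$ contains $n_I\ge4$ eigenvalues, the beta distribution of $\mu_n(I)$ gives $\E[1/\mu_n(I)]=(n-2)/(n_I-2)\le4\ell$. By interlacing, $\lambda_j(\wtX)$ lies in one of the intervals whenever $j\notin J$. Hence $1-W_J\le\sum_I\nu_n(I)$, and the claim follows.
\end{proof}

\section{When there are many aliases}\label{sec:many}

When $N$ is large, low-degree polynomials can hardly distinguish the law of $U$ from Haar measure $dU$. We quantify this with spherical harmonics; see \cite{DX} for the standard facts. Norms $\|\cdot\|_p$ of functions on $O(n)$ refer to $dU$.

Let $\cH_d$ be the space of spherical harmonics of degree $d$ on the unit sphere, which carries its uniform probability measure. Its dimension is $h_d\le n^d$. Its reproducing kernel is $Z_d(\ip{\cdot}{\cdot})$, where $Z_d=h_dQ_d$ and $Q_d$ is the Gegenbauer polynomial with $Q_d(1)=1$. With terms of negative index omitted,
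\begin{align}
tQ_d(t)&=\tfrac{n+d-2}{n+2d-2}\,Q_{d+1}(t)+\tfrac{d}{n+2d-2}\,Q_{d-1}(t),\label{eq:recQ}\\
tZ_d(t)&=\tfrac{d+1}{n+2d}\,Z_{d+1}(t)+\tfrac{n+d-3}{n+2d-4}\,Z_{d-1}(t).\label{eq:recZ}
\end{align}
The $\cH_d$ are inequivalent, absolutely irreducible representations of $O(n)$. For unit vectors $a,a',u,u'$, Schur orthogonality therefore gives
\begin{equation}\label{eq:schur}
\int Z_d(\ip{Ua}{u})Z_{d'}(\ip{Ua'}{u'})\,dU=\mathbf 1_{d=d'}\,Z_d(\ip{u}{u'})\,Q_d(\ip{a}{a'}).
\end{equation}

\subsection{Polynomials on the orthogonal group}

\begin{lem}\label{lem:proj}
Let $f$ be a polynomial of degree at most $D$ in the entries of $U$. For unit vectors $a,u$, the average of $f$ over $\{U:Ua=u\}$ equals
\[
\sum_{d\le D}\int f(U)Z_d(\ip{Ua}{u})\,dU.
\]
\end{lem}

\begin{proof}
Fix $a$ and call the average $\bar f(u)$. The displayed sum is the projection of $\bar f$ on $\bigoplus_{d\le D}\cH_d$, so we must show that $\bar f$ lies in this space. As $f$ varies, the functions $\bar f$ form a finite-dimensional $O(n)$-invariant space, hence a sum of some of the $\cH_d$. Applying a plane rotation to $U$ shows that each $\bar f$ is a trigonometric polynomial of degree at most $D$ along every great circle. For $d>D$, the function $\operatorname{Re}(u_1+iu_2)^d\in\cH_d$ does not have this property.
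\end{proof}

\begin{lem}\label{lem:hyper}
If $f$ is a polynomial of degree at most $d\le n-2$ on $O(n)$ and $p\ge2$, then $\|f\|_p\le\sqrt2\,(p-1)^{2d}\|f\|_2$.
\end{lem}

\begin{proof}
In the Hilbert--Schmidt metric, $SO(n)$ has Ricci curvature $(n-2)/4$. By the theorems of Bakry--\'Emery and Gross \cite[Ch.~5]{BGL}, its heat semigroup $e^{t\Delta}$ is a contraction from $L^2$ to $L^p$ when $e^{(n-2)t/2}=p-1$.

On the matrix coefficients of $U^{\otimes j}$, the operator $-\Delta$ acts through the symmetric matrix
\[
\frac{j(n-1)}2\,I+\sum_{1\le i<i'\le j}(\mathrm{Swap}_{ii'}-\Omega_{ii'}).
\]
Here $\mathrm{Swap}_{ii'}$ exchanges two tensor factors, and $\Omega_{ii'}$ acts on them as the positive semidefinite matrix $\sum_{l,l'}e_le_{l'}^T\otimes e_le_{l'}^T$. This follows by summing second derivatives along the orthonormal basis $(e_le_{l'}^T-e_{l'}e_l^T)/\sqrt2$, $l<l'$.

Thus $f$ is a sum of eigenfunctions of $-\Delta$ with eigenvalues at most $d(n+d-2)/2\le d(n-2)$. Writing $f=e^{t\Delta}(e^{-t\Delta}f)$ gives the constant $e^{td(n-2)}=(p-1)^{2d}$ on $SO(n)$. The same holds on the other component of $O(n)$, and combining the two costs a factor $\sqrt2$.
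\end{proof}

\subsection{Harmonics of the signal and of the signs}
Condition on $\cS$, and let $(u',a')$ be an independent copy of $(u,a)$. Define
\begin{gather*}
A_d=\E Z_d(\ip{u}{u'}),\qquad A_d'=\E\big[\ip{u}{u'}^2Z_d(\ip{u}{u'})\big],\\
B_d=\E Q_d(\ip{a}{a'}).
\end{gather*}
These numbers are nonnegative because the kernels are positive semidefinite.

\begin{lem}\label{lem:A}
Let $n\ge C$. Then $A_0=1$, and $A_d\le C^dn^{d/k}$ for $1\le d\le\sqrt n$. Moreover,
\[
A_0'\le\frac{1+Cn^{2/k-1}}n,\qquad A_2'\le1+Cn^{2/k-1},
\]
and $A_d'\le C^dn^{(d-2)/k}$ for $2\le d\le\sqrt n-2$.
\end{lem}

\begin{proof}
The number $A_d$ is the supremum of $(\E f(u))^2$ over $f\in\cH_d$ of unit norm. Extend such an $f$ to a homogeneous harmonic polynomial on $\R^n$. It is an eigenfunction of the Ornstein--Uhlenbeck operator, and so a combination of products of Hermite polynomials of total degree exactly $d$. Its squared Gaussian $L^2$ norm is $\prod_{i<d}(n+2i)\le(3n)^d$. For $x\neq0$,
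\begin{equation}\label{eq:gamma}
f(x/|x|)=\frac1{\Gamma(d/2)}\int_0^\infty s^{d/2-1}e^{-s|x|^2}f(x)\,ds .
\end{equation}

Let $M(s)=\int e^{-st^2}d\pi(t)$ and $d\pi_s(t)=e^{-st^2}d\pi(t)/M(s)$. By convexity of $\log M$, we have $M(s)\le e^{-2c_0s}$ on $[0,1]$, where $2c_0=-\log M(1)>0$. Let $\alpha_j(s)$ be the $\pi_s$-mean of the $j$-th orthonormal Hermite polynomial $H_j$. Cram\'er's inequality $|H_j(t)|\le2e^{t^2/4}$ gives $|\alpha_j(s)|\le C$ for all $j$. For $1\le j<k$ we have $\alpha_j(0)=0$, and hence $|\alpha_j(s)|\le Cs$.

By Cauchy--Schwarz, $(\int f\,d\pi_s^{\otimes n})^2$ is at most $(3n)^d$ times the coefficient of $\zeta^d$ in $(1+\sum_{j\ge1}\alpha_j(s)^2\zeta^j)^n$. Evaluating this series at $\zeta=n^{-1/k}$ gives, for $s\le1$ and large $n$,
\[
\Big(\int f\,d\pi_s^{\otimes n}\Big)^2\le(3n)^d\zeta^{-d}e^{Cn(s^2\zeta+\zeta^k)}\le C(3n)^dn^{d/k}e^{2c_0ns}.
\]
So the range $s\le1$ in \eqref{eq:gamma} contributes to $|\E f(u)|$ at most
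\[
\frac{C(3n)^{d/2}n^{d/(2k)}}{\Gamma(d/2)}\int_0^\infty s^{d/2-1}e^{-c_0ns}\,ds=C(3/c_0)^{d/2}n^{d/(2k)}.
\]
On the sphere, $|f|\le\sqrt{h_d}\le n^{d/2}$. A gamma variable of shape $d/2$ exceeds $|x|^2$ with probability at most $2^{d/2}e^{-|x|^2/2}$. Thus the range $s>1$ and the event $x=0$ together contribute at most $(2n)^{d/2}M(1/2)^n\le1$. This proves the bound on $A_d$.

Applying \eqref{eq:recZ} twice yields
\[
A_d'\le A_{d-2}+\frac{2d+1}nA_d+\frac{(d+2)^2}{n^2}A_{d+2},
\]
with $A_{-2}=0$. The remaining bounds follow.
\end{proof}

\begin{lem}\label{lem:B}
We have $B_0=1$, $B_2=(n/N-1)/(n-1)$, and $B_d=0$ for odd $d$. For even $d\ge2$, $B_d\le(4d/N)^{d/2}$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:law}, $\ip{a}{a'}$ has the law of $\sum_j\varepsilon_jw_j$, which is symmetric with variance $1/N$. Since $Q_2(t)=(nt^2-1)/(n-1)$, the identities follow. Iterating \eqref{eq:recQ} writes $t^d$ as a nonnegative combination of $Q_0,\dots,Q_d$ in which $Q_d$ has coefficient at least $2^{-d}$. Every $B_j$ is nonnegative, so $B_d\le2^d\,\E\ip{a}{a'}^d$. Khintchine's inequality bounds the last moment by $(d/N)^{d/2}$.
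\end{proof}

\section{When there are few aliases}\label{sec:few}

Condition on $\cS$, and fix a set $J$ with $m=|J|\le n/2$ and $W=W_J>0$. Put
\begin{equation}\label{eq:Pv}
P=\sum_{j\in J}\wtu_j\wtu_j^T,\qquad v=Pu/\sqrt W.
\end{equation}
The unit vector $v$ is the best combination of the components in $J$, and $\ip{v}{u}^2=W$. We compare the range of $P$ with the range of a matrix having independent rows. Let $\gamma\in\R^n$ and $\Gamma\in\R^{n\times(m-1)}$ be standard Gaussian, independent of each other and of $x$, and set
\[
Y=\big[\sqrt W\,x+\sqrt{1-W}\,\gamma,\ \Gamma\big].
\]
The rows $y_i$ of $Y$ are i.i.d.\ with identity covariance. Write $L=\log^2n$.

\begin{lem}\label{lem:couple}
One can realize $(u,P)$ jointly with $Y$ so that $P=SS^T/n$, where $S\in\R^{n\times m}$ satisfies $S^TS=nI$ and has first column $\sqrt n\,v$. With probability at least $1-Ce^{-cL}$, we have $\|S-Y\|\le C\sqrt{m+L}$, and the rows $s_i$ of $S$ satisfy
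\[
\big||y_i|^2-m\big|\le C\sqrt m\,L,\qquad\big||s_i|^2-|y_i|^2\big|\le\frac{CmL^{3/2}}{\sqrt n}\qquad(1\le i\le n).
\]
\end{lem}

\begin{proof}
The range of $P$ is the sum of $\R v$ and a subspace orthogonal to both $u$ and $v$. By Lemma \ref{lem:law}, the law of this configuration given $u$ is invariant under the stabilizer of $u$. The stabilizer acts transitively on the configurations with $\ip{v}{u}=\sqrt W$, so the following invariant construction has the right law.

Let $g$ be the unit vector along $\gamma-\ip{\gamma}{u}u$, and put $v=\sqrt Wu+\sqrt{1-W}g$. Let $\Pi$ project on $\{u,g\}^\perp$, or on $u^\perp$ if $W=1$. Take the polar decomposition $\Pi\Gamma=V\Sigma^{1/2}$, and set $S=\sqrt n\,[v,V]$.

The estimates below hold with the stated probability by Hoeffding's inequality, Gaussian and chi-square tail bounds, and the standard bounds on singular values of Gaussian matrices \cite{Ver}. The chi-square bound gives the estimate on $|y_i|^2$ directly.

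For the first column, both $|x|$ and $|\gamma|$ equal $\sqrt n+O(\sqrt L)$, while $|\ip{\gamma}{u}|$ and all $|\gamma_i|$ are at most $\sqrt L$. Hence the first columns of $S$ and $Y$ differ by $O(\sqrt L)$ in norm and by $O(L/\sqrt n)$ in each entry. Their entries are $O(\sqrt L)$.

For the other columns, $\|(I-\Pi)\Gamma\|$ and $\|\Sigma^{1/2}-\sqrt nI\|$ are $O(\sqrt{m+L})$. This proves the bound on $\|S-Y\|$. The rows of $\Gamma$ have norm $O(\sqrt{mL})$. Since $|u_i|+|g_i|=O(\sqrt{L/n})$, the rows of $(I-\Pi)\Gamma$ have norm $O(L\sqrt{m/n})$. Finally, given $\Pi$, the Wishart matrix $\Sigma$ is independent of $V$. If $V_i$ denotes the $i$-th row of $V$, then the $i$-th row of $\Pi\Gamma$ has squared norm $V_i^T\Sigma V_i$. This is $|V_i|^2$ times a chi-square variable with $\operatorname{rank}\Pi$ degrees of freedom, so it equals $n|V_i|^2(1+O(\sqrt{L/n}))$. Each of these comparisons changes a squared row norm by $O(mL^{3/2}/\sqrt n)$.
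\end{proof}

Define polynomials by $q_{-1}=0$, $q_0=1$ and
\begin{equation}\label{eq:lag}
q_{j+1}(t)=(t-m-2-4j)\,q_j(t)-2j(m+2j)\,q_{j-1}(t).
\end{equation}
They are the monic orthogonal polynomials of the $\chi^2_{m+2}$ law. Put $q=q_{k/2-1}$. For $k=4$ this is just $q(t)=t-m-2$.

\begin{lem}\label{lem:mean}
A row $y$ of $Y$ satisfies $\E[q(|y|^2)\,yy^T]=\kappa W^{k/2}e_1e_1^T$.
\end{lem}

\begin{proof}
If $y$ were standard Gaussian, the expectation would be $\E q(\chi^2_{m+2})\,I=0$. In fact the coordinates of $y$ are independent and only the first is non-Gaussian. It has Gaussian moments up to order $k-1$, and its $k$-th moment exceeds the Gaussian one by $\kappa W^{k/2}$. The entries of $q(|y|^2)yy^T$ have degree $k$. The $k$-th power of the first coordinate occurs only in the $(1,1)$ entry, where its coefficient is one.
\end{proof}

\section{Main results}\label{sec:main}

We keep the model \eqref{eq:model} and the signal law of Section \ref{sec:eig}. Nothing is assumed about the eigenvalues of $X$.

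\subsection{Notation}
An \emph{estimator of degree $D$} is an $n\times n$ matrix $F$ whose entries are polynomials of degree at most $D$ in the entries of $U$, with $\cS$-measurable coefficients. It may therefore use the noise eigenvalues and the true informativeness of every component. The class includes all polynomials of degree at most $D/2$ in the entries of matrices $f_1(\wtX),f_2(\wtX),\dots$, for arbitrary $n$-dependent functions $f_i$. Define
\[
R_D=\sup_F\frac{\big(\E[u^TFu\mid\cS]\big)^2}{\E[\|F\|_{\rm F}^2\mid\cS]},
\]
with $0/0=0$. Optimizing the scale of $F$ shows that
\[
\inf_F\E\big[\|F-uu^T\|_{\rm F}^2\mid\cS\big]=1-R_D.
\]
Thus $R_D$ is the fraction of the signal explained at degree $D$.

\subsection{Limits on combining components}

\begin{Th}[Too many aliases]\label{th:lower}
There is $C_0=C_0(\pi)$ such that, for all $n$, all $D\ge2$ and all $\epsilon\in(0,1]$,
\[
\frac1N\le R_D\le\frac{1+\epsilon}N\qquad\text{on the event}\quad N\ge C_0\,\epsilon^{-2}D^9\,n^{2/k}.
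\]
\end{Th}

\begin{proof}
The estimator $\sum_jw_j\wtu_j\wtu_j^T$ gives $R_D\ge1/N$. For the upper bound, condition on $\cS$ and put $\tau=n^{2/k}/N$. We have
\[
1/n\le n^{2/k-1}\le\tau\le\epsilon^2/(C_0D^9).
\]
For large $C_0$, this makes $n$ large and $2D+2\le\sqrt n$, so the lemmas of Section \ref{sec:many} apply. Averaging over the independent vectors $a$ and $u$, define functions on $O(n)$ by
\[
\phi_d(U)=\E_{a,u}Z_d(\ip{Ua}{u}),\qquad\Phi_d(U)=\E_{a,u}\big[uu^TZ_d(\ip{Ua}{u})\big].
\]
Then $\phi_0=1$. By \eqref{eq:schur}, the $\Phi_d$ are mutually orthogonal, and
\[
\|\phi_d\|_2^2=A_dB_d,\qquad\int\|\Phi_d\|_{\rm F}^2\,dU=A_d'B_d.
\]
In particular, all terms with odd $d$ vanish.

\emph{The numerator.} Lemmas \ref{lem:law} and \ref{lem:proj} give $\E[u^TFu]=\sum_{d\le D}\int\operatorname{tr}(F\Phi_d)\,dU$. By Cauchy--Schwarz,
\begin{equation}\label{eq:num}
(\E[u^TFu])^2\le\Big(\sum_{d\le D}A_d'B_d\Big)\int\|F\|_{\rm F}^2\,dU .
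\end{equation}
By Lemmas \ref{lem:A} and \ref{lem:B}, the terms $d=0$ and $d=2$ sum to at most
\[
(1+C\tau)\Big(\frac1n+\frac{n/N-1}{n-1}\Big)\le\frac{1+C\tau}N.
\]
For even $d$ with $4\le d\le D$, the same lemmas give
\[
A_d'B_d\le N^{-1}C^dd^{d/2}\tau^{(d-2)/2}\le N^{-1}(CD\tau)^{(d-2)/2}.
\]
Hence the sum in \eqref{eq:num} is at most $(1+CD\tau)/N$.

\emph{The denominator.} Let $f$ be an entry of $F$. Applying Lemmas \ref{lem:law} and \ref{lem:proj} to $f^2$ gives
\[
\E f(U)^2=\|f\|_2^2+\sum_{2\le d\le2D}\int f^2\phi_d\,dU .
\]
For these $d$, we have $\|\phi_d\|_2=(A_dB_d)^{1/2}\le(CD\tau)^{d/4}$. We apply H\"older's inequality with an exponent so close to $2$ on $f$ that Lemma \ref{lem:hyper} costs only a constant, since $(1+2/D)^{4D}\le e^8$:
\begin{align*}
\Big|\int f^2\phi_d\,dU\Big|&\le\|f\|_{2+2/D}^2\,\|\phi_d\|_{D+1}\\
&\le C\|f\|_2^2\,D^{2d}\|\phi_d\|_2\le C\|f\|_2^2\,(CD^9\tau)^{d/4}.
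\end{align*}
Summing over $d$ and over the entries of $F$ yields
\[
\E\|F\|_{\rm F}^2\ge\big(1-C\sqrt{D^9\tau}\big)\int\|F\|_{\rm F}^2\,dU.
\]
Together with \eqref{eq:num}, this gives $NR_D\le(1+CD\tau)/(1-C\sqrt{D^9\tau})$. The right side is at most $1+\epsilon$ when $C_0$ is large.
\end{proof}

\begin{Th}[Combining aliases]\label{th:upper}
Condition on $\cS$, and let $J$ be an $\cS$-measurable set of $m$ indices with $W=W_J>0$. Define $P,v$ by \eqref{eq:Pv} and $q=q_{k/2-1}$ by \eqref{eq:lag}, and put
\[
T=P\diag\big(q(nP_{11}),\dots,q(nP_{nn})\big)P.
\]
\begin{enumerate}
\item[(a)] If $m\le\sqrt n$, then with probability at least $1-Ce^{-c\log^2n}$,
\[
\|T-\kappa W^{k/2}vv^T\|\le m^{k/4}n^{-1/2}\log^Cn .
\]
\item[(b)] Fix $\epsilon>0$ and suppose that $m/W^2\le n^{2/k-\epsilon}$. Let $\widehat u$ be a unit eigenvector of $T$ for its eigenvalue of largest modulus. Then $\ip{\widehat u}{u}^2=(1-o(1))W$ with probability tending to one. Moreover, $R_D\ge(1-o(1))W^2$ for some $D$ depending only on $k$ and $\epsilon$.
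\item[(c)] If $m=o(n)$, an exhaustive search over the range of $P$ finds a unit vector $\widehat u$ such that $\ip{\widehat u}{u}^2-W\to0$ in probability.
\end{enumerate}
\end{Th}

\begin{proof}
(a) Work on the event of Lemma \ref{lem:couple}. In the orthonormal basis $S/\sqrt n$ of the range of $P$, the vector $v$ is $e_1$, and $T$ has matrix $n^{-1}\sum_iq(|s_i|^2)s_is_i^T$. All the numbers $|s_i|^2$ and $|y_i|^2$ lie within $\beta=C\sqrt m\,L$ of $m$. On this interval, induction in \eqref{eq:lag} gives
\[
|q|\le C\beta^{k/2-1},\qquad|q'|\le C\beta^{k/2-2}.
\]
Replace $q(|s_i|^2)$ by $q(|y_i|^2)$, and then $s_is_i^T$ by $y_iy_i^T$. In operator norm, the matrix changes by at most
\[
C\beta^{k/2-2}\,\frac{mL^{3/2}}{\sqrt n}+C\beta^{k/2-1}\,\frac{\|S-Y\|}{\sqrt n}\le\frac{m^{k/4}L^C}{\sqrt n}.
\]

The summands $q(|y_i|^2)y_iy_i^T$ are now i.i.d., with mean given by Lemma \ref{lem:mean}. Truncate each to the event $||y_i|^2-m|\le\beta$. By Cauchy--Schwarz, this changes the mean by at most $n^Ce^{-cL}$. A truncated summand has norm at most $C\beta^{k/2-1}mL$. Since $\E y_iy_i^T=I$, its expected square has norm at most $C\beta^{k-2}mL$. The matrix Bernstein inequality \cite[\S5.4]{Ver} bounds the deviation of the average by
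\[
L^C\Big(\frac{m^{k/4}}{\sqrt n}+\frac{m^{k/4+1/2}}n\Big)
\]
with the required probability. This proves (a).

(b) The hypothesis implies $m\le\sqrt n$. Put $T_0=T/(\kappa W^{k/2})$. On the event in (a), for large $n$,
\[
\|T_0-vv^T\|\le Cn^{-\epsilon k/4}\log^Cn\le n^{-\epsilon/2}.
\]
Hence $\ip{\widehat u}{v}^2\to1$. Since $\widehat u$ lies in the range of $P$, we have $\ip{\widehat u}{u}=\sqrt W\ip{\widehat u}{v}$.

Now fix an integer $t>1/\epsilon$ and let $F=T_0^t$, an estimator of degree $(k+2)t$. On the same event,
\[
\|F-vv^T\|_{\rm F}\le O(n^{-\epsilon/2})+\sqrt n\,n^{-t\epsilon/2}\to0,
\]
and $u^TFu=W\,v^TFv=(1+o(1))W$. The complementary event has probability at most $Ce^{-cL}$. Its contribution is negligible, because $W\ge n^{-1/k}$ and $\|F\|_{\rm F}\le n^{Ct}$ always. Thus $R_D\ge(1-o(1))W^2$ for $D=(k+2)t$.

(c) Let $\psi(t)=e^{t^2/2}\int\cos(ts)\,d\pi(s)-1$. This function is even and analytic, with leading term $\pm\kappa t^k/k!$. Fix $\omega>0$ such that $|\psi|$ is strictly increasing on $[0,\omega]$. Let $\widehat u$ maximize $|\Psi(\xi)|$ over unit vectors $\xi$ in the range of $P$, where
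\[
\Psi(\xi)=\frac{e^{\omega^2/2}}n\sum_{i=1}^n\cos(\omega\sqrt n\,\xi_i)-1.
\]
Write $\sqrt n\,\xi=Sb$ with $|b|=1$, so that $\ip{\xi}{u}=\sqrt Wb_1$. Replacing $Sb$ by $Yb$ changes $\Psi$ by at most $C\|S-Y\|/\sqrt n$, which tends to zero in probability. After this replacement, the mean is $\psi(\omega\sqrt Wb_1)$. By symmetrization and contraction, the expected supremum over $b$ of the deviation from the mean is at most $C\,\E|n^{-1}\sum_i\varepsilon_iy_i|\le C\sqrt{m/n}$, where the $\varepsilon_i$ are independent signs. Therefore
\[
|\psi(\omega\ip{\widehat u}{u})|\ge|\psi(\omega\sqrt W)|-o(1)
\]
in probability. Since $|\ip{\widehat u}{u}|\le\sqrt W$, strict monotonicity completes the proof.
\end{proof}

For every noise law, the hypotheses of Theorems \ref{th:lower} and \ref{th:upper}(b) meet at the same exponent, because
\[
N\le\min_J\frac{|J|}{W_J^2}\le N\log(en).
\]
The first inequality is Cauchy--Schwarz. For the second, call the minimum $M$. The sum of the $j$ largest weights is at most $\sqrt{j/M}$, so the $j$-th largest weight is at most $(jM)^{-1/2}$. Now square and sum. The minimizing set could be a single index, in which case there is nothing to combine. In the examples below, combining raises the explained fraction from $o(1)$ to $1-o(1)$.

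Both theorems use the model only through Lemma \ref{lem:law}. They therefore hold also for the left singular vectors of a rectangular matrix $X+\theta u\xi^T$, where $\xi$ is a fixed unit vector and $X$ is left orthogonally invariant. In that setting singular values replace eigenvalues, and estimators are polynomials in the left singular vectors. This covers the Gaussian mixture noise of \cite[\S6]{Nad}.

\section{Noise models that produce many aliases}\label{sec:models}

We say that an estimator $\widehat u$ computed from $\wtX$ \emph{recovers} $u$ if it is a unit vector and $\ip{\widehat u}{u}^2\to1$. All limits of random quantities in this section are in probability.

\subsection{A limiting spectrum supported on one interval}

Let $\mu_X$ be the empirical eigenvalue distribution of $X$, and let $d_K$ denote the supremum distance between distribution functions. Fix $\theta>0$ and a probability measure $\mu$ whose support is a compact interval. Assume that
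\begin{equation}\label{eq:sub}
\sup_{\im z>0}|G_\mu(z)|<\infty,\qquad\inf_{\im z>0}|1-\theta G_\mu(z)|>0.
\end{equation}
For the semicircle law on $[-2,2]$ we have $|G_\mu|\le1$. In that case \eqref{eq:sub} holds throughout the subcritical range $0<\theta<1$.

\begin{Th}[The critical rate of convergence]\label{th:interval}
Assume \eqref{eq:sub} and fix $0<\epsilon<2/k$.
\begin{enumerate}
\item[(a)] Let $X$ be any invariant noise such that $d_K(\mu_X,\mu)=O(n^{-2/k-\epsilon})$ with probability tending to one. Then $NR_D\to1$ and $R_D\to0$ for $2\le D\le n^{\epsilon/10}$.
\item[(b)] Let $\ell\to\infty$ with $\ell=o(n)$. There is an invariant noise $X$, not depending on $\theta$, with the following properties. Its law has a smooth density, its extreme eigenvalues converge to the endpoints of the support of $\mu$, and $d_K(\mu_X,\mu)=O(1/\ell)$ with probability tending to one. All components are uninformative, in that $\max_jw_j\to0$, but exhaustive search recovers $u$.
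\item[(c)] If $\ell\le n^{2/k-\epsilon}$ in (b), then a polynomial-time estimator recovers $u$, and $R_D\to1$ for some fixed $D$.
\end{enumerate}
\end{Th}

\begin{proof}
We first show that if $d_K(\mu_X,\mu)\le\delta$ with probability tending to one, then
\begin{equation}\label{eq:deloc}
\max_jw_j\le C\big(\delta+n^{-1}\log^2n\big)
\end{equation}
with probability tending to one. Put $\eta=C_1\delta+n^{-1}\log^2n$, and let $\im z=\eta$. Integration by parts gives
\[
|G_{\mu_X}(z)-G_\mu(z)|\le4\delta/\eta\le4/C_1.
\]
Condition on the eigenvalues $\lambda_i$ of $X$. The numbers $b_i=1/(n(z-\lambda_i))$ satisfy
\[
\max_i|b_i|\le\frac1{n\eta},\qquad\sum_i|b_i|^2=\frac{|\im G_{\mu_X}(z)|}{n\eta}\le\frac C{n\eta}.
\]
For fixed $t\in(0,1)$, Bernstein's inequality gives $|\sum_i(\gamma_i^2-1)b_i|\le t$ except with probability $4e^{-ct^2\log^2n}$. Take a union bound over a grid of mesh $n^{-3}$ covering the real parts within distance $n$ of the spectrum. Both $G_{\mu_n}$ and $G_{\mu_X}$ are $n^2$-Lipschitz on the line $\im z=\eta$, and both have modulus at most $1/n$ outside the covered region. Since $|\gamma|^2/n\to1$, we obtain
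\[
\sup_{\im z=\eta}|G_{\mu_n}(z)-G_{\mu_X}(z)|\to0.
\]
For a large constant $C_1$, \eqref{eq:sub} and \eqref{eq:maxw} now give \eqref{eq:deloc}.

Under the hypothesis of (a), it follows that $N\ge cn^{2/k+\epsilon}$ with probability tending to one. Theorem \ref{th:lower} then gives (a).

For (b), let $t_j$ be the $(j-\frac12)/\ell$ quantile of $\mu$, for $1\le j\le\ell$. By \eqref{eq:sub}, $\mu$ has a bounded density, so these points are at least $c/\ell$ apart. Let $A$ be a diagonal matrix in which $t_j$ has multiplicity $n_j=\lfloor jn/\ell\rfloor-\lfloor(j-1)n/\ell\rfloor$. Set
\[
X=OAO^T+\frac{X_0}{\ell\log n},
\]
where $O$ is Haar and $X_0$ is an independent GOE matrix normalized so that $\|X_0\|\to2$. The Gaussian term gives $X$ a smooth density.

By Weyl's inequality, with probability tending to one, exactly $n_j$ eigenvalues lie in the interval of length $r=6/(\ell\log n)$ centered at $t_j$, for every $j$. These intervals are disjoint for large $n$. This gives the claims about the spectrum, and \eqref{eq:deloc} gives $\max_jw_j\to0$. Since $\ell r\to0$, Lemma \ref{lem:bands} provides a deterministic set $J$ of $\ell$ indices with $W_J\to1$. Theorem \ref{th:upper}(c) completes (b), and Theorem \ref{th:upper}(b) gives (c).
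\end{proof}

For binary signals, then, the noise constructed in (b) has an all-or-nothing low-degree transition at $\ell=n^{1/2+o(1)}$ intervals. Its limiting spectrum is the same on both sides of the transition.

\subsection{A limiting spectrum with infinitely many gaps}

Many aliases also arise from a single fixed noise law when the signal is weak. Fix $s>0$ and put $\varrho=2^{-1-s}$. Starting from $[0,1]$, repeatedly replace each interval by its two end pieces of relative length $\varrho$. Level $j$ consists of $\ell=2^j$ intervals of length $\varrho^j=\ell^{-1-s}$. Let $\mu$ be the Cantor measure, which gives each of them mass $1/\ell$. Its support has dimension $1/(1+s)$.

\begin{Th}[Phase transition for Cantor noise]\label{th:cantor}
Let $X$ be invariant, with eigenvalues at the $(i-\frac12)/n$ quantiles of $\mu$, $1\le i\le n$. Let $\theta=\theta_n\to0$ and fix $\epsilon>0$. Then $\max_jw_j\to0$, and the following hold.
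\begin{enumerate}
\item[(a)] If $\theta\ge n^{-2s/k+\epsilon}$, a polynomial-time estimator recovers $u$, and $R_D\to1$ for some fixed $D$.
\item[(b)] If $\theta\le n^{-2s/k-\epsilon}$, there is $c>0$ such that $R_D\to0$ for $D\le n^c$.
\item[(c)] If $n^s\theta\to\infty$, exhaustive search recovers $u$.
\end{enumerate}
\end{Th}

\begin{proof}
Each interval of level $j$ contains $n/\ell$ eigenvalues, up to an error of one. For $\ell=2^j\le n/8$, Lemma \ref{lem:bands} gives a deterministic set $J$ of size $\ell$ with
\[
\E[1-W_J]\le4(\ell^s\theta)^{-2}.
\]
For (a), choose $\ell\asymp n^{2/k-\epsilon/(2s)}$ and apply Theorem \ref{th:upper}(b). For (c), choose $\ell=o(n)$ with $\ell^s\theta\to\infty$ and apply Theorem \ref{th:upper}(c).

Now let $\ell=2^j\le n^{2/3}$. By chi-square concentration, with probability tending to one every interval of level $j$ has $\mu_n$-mass at most $2/\ell$. For $l\le j$, an interval of radius $\varrho^l$ meets at most four intervals of level $l$, so its mass is at most $8\cdot2^{-l}$. Summing over these scales gives
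\[
\sup_{\im z=\varrho^j}|G_{\mu_n}(z)|\le C\sum_{l=0}^j(2\varrho)^{-l}\le C_2\,\ell^s .
\]
If $C_2\ell^s\theta\le1/2$, then \eqref{eq:maxw} yields $\max_iw_i\le2C_2/\ell$. Taking the largest admissible $\ell$, we find that
\[
1/N\le\max_iw_i\le C\big(\theta^{1/s}+n^{-2/3}\big)
\]
with probability tending to one. The right side tends to zero. Under the hypothesis of (b), it is at most $n^{-2/k-\epsilon'}$ for some $\epsilon'>0$ and all large $n$, because $2/k\le1/2$. Theorem \ref{th:lower} then gives (b).
\end{proof}

Several questions remain. We have not optimized the power $D^9$ in Theorem \ref{th:lower}, so the exact trade-off between degree and alias number is open. So is the value of $R_D$ when a few strong components coexist with a large number of weak ones. Finally, it would be valuable to know whether, for the smoothed noise of Theorem \ref{th:interval}(b), the barrier at $n^{2/k}$ aliases extends to all polynomial-time algorithms under a standard hardness assumption.

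\end{document}
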